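# Memoryless Generation of Efficient Extreme Points in Outcome Space: An Algorithm for Three Objectives and a Conditional Lower Bound for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more objectives, the usual outcome space algorithms for a multiple-objective linear program store a polyhedron that grows with the output. We ask when this storage can be avoided, assuming rational data and a compact decision set. For three objectives, we give a deterministic polynomial-time procedure that computes, from one efficient extreme point of the outcome set, the next one in a cycle through all of them. No nondegeneracy assumption is needed. If one further bit is kept, a constant number of linear programs per point suffices. For four or more objectives, we show that, under the exponential time hypothesis, no deterministic polynomial-time rule that uses only the problem data, the current point, and polylogarithmically many further bits can reach all of these points.

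**Key Words.** Multiple-objective linear programming, outcome set, efficient extreme points, polynomial delay, reverse search, exponential time hypothesis.

## 1. Introduction

Consider the multiple-objective linear program

$$\text{(MOLP)}\qquad \text{Vmax}\ Cx,\qquad \text{s.t. } x\in X=\{x\in\Re^n\mid Ax=b,\ x\ge 0\},$$

where $C$ has $p$ rows, $X$ is nonempty and compact, and the data are rational with encoding length $L$. Its outcome set is the polytope $Y^==\{Cx\mid x\in X\}$. A point $y\in Y^=$ is efficient when no other point $y'\in Y^=$ satisfies $y'\ge y$. Let $E$ denote the set of efficient extreme points of $Y^=$. Even for $p=2$, the size of $E$ can be exponential in $L$ (Ref. 1).

Benson (Refs. 2–3) proposed to generate $E$ directly in outcome space. One of his aims in Ref. 2 was to be rid of the bookkeeping, backtracking, and degeneracy schemes that burden decision space methods. His hybrid algorithm does without these schemes, but it stores an outer approximation together with a simplicial partition. Weight set decomposition methods (Refs. 4–5) and the dual variant of Benson's algorithm (Ref. 6) also store a structure that grows with the output.

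The strongest form of this aim is a method that stores only its current point. We call a procedure memoryless when it computes the next point of $E$ from the current point and the problem data alone. A polynomial-time memoryless procedure generates $E$ in polynomial space and with polynomial delay, that is, with time polynomial in $L$ between consecutive outputs.

For $p=2$, the points of $E$ form a chain, which can be followed by parametric linear programming. For each fixed $p$, Bökler and Mutzel (Ref. 7; see also Ref. 8) showed that $E$ can be generated in incremental polynomial time. Their bounds on delay and storage grow with the number of points already found. When $p$ is part of the input, vertex enumeration for projections of polytopes is NP-hard (Ref. 9).

For $p=3$, the points of $E$ correspond to the cells of a planar subdivision. Since $k$ cells share only $O(k)$ edges, a search that stores and buffers its findings can attain polynomial delay, at the price of exponential space. Reverse search (Ref. 10) and the traversal of de Berg et al. (Ref. 11) store nothing, but they inspect all of the edges of each cell. Here, a single cell can have exponentially many edges (Remark 4.1). We know of no earlier method for $p=3$ with both polynomial delay and polynomial space.

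In this article, we locate the number of objectives at which memoryless generation ceases to be possible.

First, for $p=3$, we arrange $E$ in a tree in which each point has at most five children. The parent and the children of a point are found by solving a constant number of linear programs. The tree need not follow the edges of $Y^=$, and this is what allows its degree to be bounded. It yields a memoryless procedure that solves $O(\log^*L)$ linear programs per point, where $\log^*$ is the iterated logarithm. With one further bit of memory, the number is $O(1)$. Degenerate problems are included.

Second, for each fixed $p\ge4$, we show that no such structure exists unless the exponential time hypothesis fails. The result excludes every deterministic polynomial-time neighborhood rule that connects $E$, whether or not the rule follows edges.

Section 2 constructs the tree. Section 3 presents and validates the algorithm. Section 4 proves the lower bound. Section 5 discusses the scope of the results, and Section 6 concludes.

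## 2. Theoretical Background

Let $e$ be the vector of ones, and define

$$\Lambda=\{\lambda\in\Re^p\mid\lambda\ge0,\ \langle e,\lambda\rangle=1\},\qquad h(\lambda)=\max_{x\in X}\,\langle\lambda,Cx\rangle .$$

For $y\in Y^=$, let

$$\Lambda(y)=\{\lambda\in\Lambda\mid\langle\lambda,y\rangle=h(\lambda)\}.$$

The following result is well known (Refs. 4–5).

**Theorem 2.1.** A point $y\in Y^=$ belongs to $E$ if and only if $\Lambda(y)$ has dimension $p-1$. The sets $\Lambda(y)$, $y\in E$, are distinct. Together with their faces, they form a polyhedral complex whose union is $\Lambda$.

**Proof.** If $y\in E$, then the normal cone of $Y^=$ at $y$ is full dimensional. It contains a strictly positive vector (Ref. 12), so $\Lambda(y)$ has dimension $p-1$. Conversely, if $\Lambda(y)$ has this dimension, then $y$ is the unique maximizer of a strictly positive weighted sum, so $y\in E$. Finally, the sets $\Lambda(y)$, $y\in E$, are the projections of the nonvertical facets of the epigraph of $h$ over $\Lambda$. □

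We call $\Lambda(y)$ the cell of $y\in E$, and we often identify $y$ with its cell. By linear programming duality, the cone generated by $\Lambda(y)$ is

$$K(y)=\{\lambda\ge0\mid A^Tv\ge C^T\lambda,\ \langle b,v\rangle\le\langle\lambda,y\rangle,\ \text{for some } v\}.\tag{1}$$

Thus, we can optimize over a cell by linear programming. For fixed $p$, we can also compute the dimension of $\Lambda(y)$, and so test membership in $E$, in polynomial time. By Cramer's rule, the points of $E$ and the vertices of the complex have encoding lengths bounded by one polynomial in $L$.

For the rest of this section and in Section 3, let $p=3$. Identify $\lambda\in\Lambda$ with $(\lambda_1,\lambda_2)$, so that $\Lambda$ is the triangle with corners $(0,0)$, $(0,1)$, and $(1,0)$. The words vertex and edge will refer to the complex. Notice that a vertex is an extreme point of every cell that contains it.

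Order the vertices lexicographically. For all small $\xi>0$, this is their order by $\lambda_1+\xi\lambda_2$. We picture the plane with $\lambda_1+\xi\lambda_2$ as the horizontal coordinate and $\lambda_2$ as the vertical one. Then, no edge is vertical. The words left, right, above, and below refer to this picture. The number $\xi$ will not enter any computation.

A cell $y$ starts at its leftmost vertex $\alpha(y)$ and ends at its rightmost vertex $\omega(y)$. At $\alpha(y)$, it has a lower edge and an upper edge. The edges at a vertex $u$ are divided into left edges and right edges, according to the position of their other endpoint. Each of these two families is ordered from lowest to highest.

**Proposition 2.1.**

(a) Every vertex other than $(0,0)$ has a left edge. Every vertex other than $(1,0)$ has a right edge.

(b) The cells that start at a vertex $u$ are exactly those that lie between two consecutive right edges of $u$. The same holds for the cells that end at $u$ and the left edges of $u$.

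(c) If no cell starts or ends at the vertex $u$, then $u=(0,1)$, and $u$ lies in exactly one cell.

**Proof.** If $u\ne(0,0)$, then $\Lambda$ has points arbitrarily near $u$ and to its left. Some cell containing $u$ therefore has such points, and this cell has a left edge at $u$. Right edges are treated in the same way.

A cell starts at $u$ exactly when both of its edges at $u$ are right edges. Since $\Lambda$ is convex, the sector between two consecutive right edges is occupied near $u$ by one cell. The argument for left edges is the same. This proves (b).

In (c), part (b) shows that $u$ has at most one left edge and one right edge. Every cell at $u$ has an angle smaller than $\pi$ there, so a vertex with only two edges is a corner of $\Lambda$ that lies in one cell. Some cell starts at $(0,0)$ and some cell ends at $(1,0)$. Hence, $u=(0,1)$. □

Let $l(u)$ and $r(u)$ denote the lowest left edge and the lowest right edge of $u$, when these exist. We now distribute the vertices and edges among the cells so that each cell receives only a few, however many edges it has.

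**Definition 2.1.** The representative $\mu(u)$ of a vertex $u$ is the lowest cell that starts at $u$. If no cell starts at $u$, it is the lowest cell that ends at $u$. If there is no such cell either, it is the only cell containing $u$.

**Definition 2.2.** Let $\gamma$ be an edge with left endpoint $u$. If $\gamma=r(u)$, the owner of $\gamma$ is $\mu(u)$. Otherwise, the owner is the cell directly below $\gamma$, which starts at $u$ by Proposition 2.1(b).

In both cases, the owner of $\gamma$ contains the left endpoint of $\gamma$.

**Definition 2.3.** The root is $y^0=\mu((0,0))$. Let $y\in E$, $y\ne y^0$, and let $u=\alpha(y)$.

(i) If $y\ne\mu(u)$, the parent of $y$ is the owner of the lower edge of $y$ at $u$.

(ii) If $y=\mu(u)$, the parent of $y$ is the owner of $l(u)$.

In case (ii), $u\neq(0,0)$, so $l(u)$ exists.

**Theorem 2.2.** The parent relation defines a tree on $E$ with root $y^0$. Each cell represents at most three vertices, owns at most four edges, and has at most five children.

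**Proof.** Order the cells by their starting vertices, and order cells with the same starting vertex from lowest to highest. In case (i), the lower edge of $y$ at $u$ is not $r(u)$. The parent is then the cell that starts at $u$ directly below $y$. In case (ii), the parent contains the left endpoint of $l(u)$, so it starts strictly to the left of $u$. In both cases, the parent precedes $y$. Repeated passage to the parent must therefore stop, and it can stop only at $y^0$.

By Definition 2.1 and Proposition 2.1(c), $\mu(u)=y$ implies that

$$u\in\{\alpha(y),\ \omega(y),\ (0,1)\}.\tag{2}$$

Hence, an edge owned by $y$ is either $r(u)$ for one of these three vertices or the upper edge of $y$ at $\alpha(y)$.

A child of $y$ of type (i) is the cell directly above this upper edge. A child of type (ii) is $\mu(v)$, where $v$ is the right endpoint of an edge owned by $y$. This leaves at most five candidates. □

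**Theorem 2.3.** The root can be computed by solving $O(1)$ linear programs. Given $y\in E$, so can its parent, its children, the vertices that it represents, and the edges that it owns. These programs and the accompanying arithmetic have size polynomial in $L$.

**Proof.** We use four operations.

(O1) *Find $\alpha(y)$ and $\omega(y)$.* Minimize and maximize $(\lambda_1,\lambda_2)$ lexicographically over $\Lambda(y)$, using (1).

(O2) *Find the cell containing $u+\delta d+\delta^2d'$ for all small $\delta>0$,* where $u$ is a vertex and $d,d'$ are independent directions in the plane of $\Lambda$. A sign test shows whether these points lie in $\Lambda$. If they do, regard $u,d,d'$ as vectors in $\Re^3$, and maximize $\langle u,Cx\rangle$, $\langle d,Cx\rangle$, $\langle d',Cx\rangle$ lexicographically over $X$. The three vectors are independent, so the optimal outcome is unique. It is the unique maximizer for the weight $u+\delta d+\delta^2d'$, and so it is the required cell. Taking $d$ along an edge gives the cell on either side of that edge, or shows that there is none.

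(O3) *Find the two edges of a cell $y$ at one of its vertices $u$.* The tangent cone of $\Lambda(y)$ at $u$ is

$$\{\lambda-\langle e,\lambda\rangle u\mid\lambda\in K(y)\}.$$

Its intersection with each side of the square $[-1,1]^2$ is empty or a segment, and is found by two linear programs. These intersections determine the two boundary rays of the cone. Maximizing the step length along each ray within $\Lambda(y)$ gives the other endpoint of the corresponding edge.

(O4) *Find $l(u)$ and $r(u)$.* If $u_2=0$, these edges lie on the bottom side of $\Lambda$. They are found from (O2), with $d=(\pm1,0)$ and $d'=(0,1)$, followed by (O3). If $u_2>0$, apply (O2) with $d=(0,-1)$ and $d'=(1,0)$. The resulting cell is the one entered from $u$ in the direction $(\xi,-1)$, which is vertically downward in our picture. Its two edges at $u$ are $l(u)$ and $r(u)$, and (O3) finds them.

To find $\mu(u)$, test whether there is a cell above $r(u)$ that starts at $u$. If not, test whether there is a cell above $l(u)$ that ends at $u$. If both tests fail, take the cell below $l(u)$. Owners and parents are now given by Definitions 2.2 and 2.3.

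For represented vertices, owned edges, and children, test each of the candidates listed in the proof of Theorem 2.2. The corner $(0,1)$ is always a vertex, so every candidate in (2) is a valid input. The inputs to all operations are points of $E$, vertices, and directions obtained from them. Encoding lengths therefore do not accumulate. □

## 3. Memoryless Algorithm

Order the children of each point lexicographically. A depth-first traversal of the tree has two events for each $y\in E$, namely entering $y$ and leaving $y$. We arrange the events in one cycle as follows.

(T1) After entering $y$, enter its first child. If it has no child, leave $y$.

(T2) After leaving $y\ne y^0$, enter its next sibling. If it has no next sibling, leave its parent.

(T3) After leaving $y^0$, enter $y^0$.

By Theorem 2.3, the next event is computed from the current one with $O(1)$ linear programs.

Reporting each point on entry could cause long delays while the traversal climbs the tree. We therefore give each point a mark $\chi(y)\in\{0,1\}$. The listed event of $y$ is its entry if $\chi(y)=0$ and its exit if $\chi(y)=1$. Alternating in this way is a standard device that goes back to Sekanina (Ref. 13). A chain is a sequence of points each of which is the parent of the next.

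**Proposition 3.1.** Suppose that every chain of equally marked points has at most $t$ members. Then, at most $2t$ consecutive events are unlisted.

**Proof.** If an entry is followed at once by an exit, the two events belong to the same point, so one of them is listed. A run of unlisted events therefore consists of some exits followed by some entries. The exits belong to a chain of points marked 0. The entries belong to a chain of points marked 1. □

The parity of the depth is a marking with $t=1$. It can be carried along as one bit, but it is not evident how to recover it from $y$ alone. The next result supplies a marking that can be recovered. Its proof is the deterministic coin tossing of Cole and Vishkin (Ref. 14).

**Proposition 3.2.** There is a marking with $\chi(y^0)=0$ and $t=6$ such that $\chi(y)$ is computable in polynomial time from $y$ and its $O(\log^*L)$ nearest ancestors.

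**Proof.** Encode the points of $E$ by distinct integers $\kappa_0(y)$ with polynomially many bits. Given $\kappa_j$, let $i\geq 0$ be the lowest bit position in which the values of $\kappa_j$ at $y$ and at its parent differ. For the root, take $i=0$. Set

$$\kappa_{j+1}(y)=2i+\big(\text{bit } i \text{ of } \kappa_j(y)\big).$$

If a point and its parent use different positions, their new values differ. If they use the same position, their bits in that position differ. Thus, by induction, a point and its parent always have different values.

Each round turns $M$-bit values into values below $2M$. After a number $J=O(\log^*L)$ of rounds that depends only on $L$, all values lie in $\{0,\dots,5\}$.

Set $\chi(y)=0$ if $y=y^0$ or if $\kappa_J$ is larger at $y$ than at its parent. Otherwise, set $\chi(y)=1$. Along a chain of equally marked points, $\kappa_J$ is strictly monotone, so the chain has at most six members. Only $J+1$ ancestors of $y$ are used. □

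**Procedure 3.1.** Successor of a Point $y\in E$.

Step 1. Compute $\chi(y)$. Let the current event be the listed event of $y$.

Step 2. Replace the current event by the next one, using (T1)–(T3). Let $y'$ be the point to which it belongs.

Step 3. Compute $\chi(y')$. If the current event is listed, return $y'$. Otherwise, go to Step 2.

**Algorithm 3.1.** Memoryless Outcome Space Algorithm.

Initialization Step. Compute and output the root $y^0$. Set $k=0$, and go to Iteration $k$.

Iteration $k$, $k\ge0$.

Step $k1$. Apply Procedure 3.1 to $y^k$, and call the result $y^{k+1}$. Discard everything except the problem data and $y^{k+1}$.

Step $k2$. Recompute the root. If it equals $y^{k+1}$, stop.

Step $k3$. Output $y^{k+1}$, set $k=k+1$, and go to Iteration $k$.

**Theorem 3.1.** Let $p=3$, let the data be rational, and let $X$ be nonempty and compact.

(a) With the marking of Proposition 3.2, Procedure 3.1 is memoryless and defines a cyclic permutation of $E$. It solves $O(\log^*L)$ linear programs and runs in time polynomial in $L$.

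(b) If the marking is the parity of the depth, and the mark of the current point is retained, then the procedure again defines a cyclic permutation of $E$, and it solves $O(1)$ linear programs.

(c) In either case, Algorithm 3.1 outputs each point of $E$ exactly once, with polynomial delay and in polynomial space.

**Proof.** By Theorem 2.2, the cycle (T1)–(T3) contains both events of every point of $E$. Exactly one event of each point is listed. Passing to the next listed event is therefore a cyclic permutation of $E$.

In (a), Propositions 3.1 and 3.2 show that Step 2 is executed at most 13 times. Each event needs $O(1)$ linear programs, and each mark needs $O(\log^*L)$. By Theorem 2.3, all of these programs have polynomial size.

In (b), Step 2 is executed at most three times. The mark is updated without computation, since it changes exactly on moves between a parent and a child.

Part (c) follows from (a) and (b). The counter $k$ serves only as notation. □

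The same traversal also produces an inequality description.

**Corollary 3.1.** With $O(1)$ further linear programs per point, Algorithm 3.1 also outputs each vertex and each edge of the complex exactly once. The vertices give the representation

$$Y^=-\Re^3_+=\{y\in\Re^3\mid\langle u,y\rangle\le h(u),\ \text{for every vertex } u\}.$$

**Proof.** With each point, output the vertices that it represents and the edges that it owns. The set $Y^=-\Re^3_+$ is defined by the inequalities $\langle\lambda,y\rangle\le h(\lambda)$, $\lambda\in\Lambda$. Since $h$ is linear on each cell, those for the vertices suffice. □

An explicit linear program is not essential.

**Corollary 3.2.** Let $Z\subset\Re^3$ be a nonempty finite set of rational points, each of encoding length at most a given number $L$. Suppose that an oracle returns a maximizer of $\langle\lambda,y\rangle$ over $Z$ for any rational $\lambda\in\Lambda$. Then, a cyclic permutation of the efficient extreme points of $\operatorname{conv}Z$ can be evaluated by a memoryless procedure, with time and number of oracle calls polynomial in $L$.

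**Proof.** Only (O1)–(O3) need new implementations. One oracle call at $\lambda\in\Lambda$ either shows that $\lambda\in\Lambda(y)$ or returns a point $y'$ that yields the violated inequality $\langle\lambda,y'-y\rangle\le0$. For rational polyhedra defined by inequalities of bounded encoding length, separation gives optimization in oracle-polynomial time (Ref. 15, Theorem 6.4.9). This settles (O1).

By Cramer's rule, a number $\delta$ with polynomially many bits is small enough in (O2), which then takes one oracle call. For (O3), choose such a $\delta$ so small that the square of radius $\delta$ about $u$ meets no edge of the cell other than the two at $u$. Then, intersect $\Lambda(y)$ with the four sides of this square and proceed as before. □

Corollary 3.2 applies to the three-objective spanning tree, matching, and bounded minimum-cost flow problems, and to shortest path problems with nonnegative costs.

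## 4. Four or More Objectives

We first define a class of methods that is much wider than the class of memoryless procedures.

**Definition 4.1.** A pivot rule for $p$ objectives is a pair of deterministic polynomial-time algorithms. The first computes a point $y^0\in E$ from the problem data. The second receives the data, a point $y\in E$, and a binary word $z$ of length $\lceil\log_2L\rceil^a$, where $a$ is a fixed integer. It returns a point $N(y,z)\in E$. The rule is complete if, on every instance, every point of $E$ can be reached from $y^0$ by steps $y\to N(y,z)$, with $z$ chosen freely at each step.

The word $z$ may select an entry from a polynomial-time computable list of neighbors of $y$. It may also be the content of an auxiliary memory. In the latter case, an algorithm might misbehave on memory contents that never occur in its run. We then impose its time bound and replace any answer outside $E$ by $y$.

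Theorem 3.1 gives a complete pivot rule for $p=3$, and hence for $p=2$ by adding a zero objective. We will show that the situation changes at $p=4$.

We need a small linear program whose value function has many pieces. The next result is a linear programming form of Yarotsky's approximation of the square function (Ref. 16). For $q\ge1$, let

$$W=\{w\in\Re^{q+1}\mid 0\le w_0\le1,\ \ 0\le w_k\le 2w_{k-1},\ \ w_k\le2-2w_{k-1},\ \ k=1,\dots,q\},$$

$$Q(w)=w_0-\sum_{k=1}^q4^{-k}w_k .$$

Let $T(s)=\min\{2s,2-2s\}$, and let $w(s)=(s,T(s),\dots,T^q(s))$. The multiples of $2^{-q}$ in $[0,1]$ will be called grid points. Notice that $w(s)$ is affine between consecutive grid points.

**Proposition 4.1.** For $s\in[0,1]$, the unique minimizer of $Q$ over $\{w\in W\mid w_0=s\}$ is $w(s)$. The minimum value $f(s)$ is the piecewise linear interpolant of $s^2$ at the grid points.

**Proof.** Let $f_q$ denote the interpolant. We show by induction on $q$ that the maximum of $\sum_{k=1}^q4^{-k}w_k$ is $s-f_q(s)$ and is attained only at $w(s)$. This is trivial for $q=0$.

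For $q\ge1$, the induction hypothesis reduces the problem to

$$\max\ \big(2w_1-f_{q-1}(w_1)\big)/4,\qquad\text{s.t. } 0\le w_1\le T(s).$$

All slopes of $f_{q-1}$ are less than 2, so $w_1=T(s)$ is the only solution. The resulting value is affine between consecutive grid points. At a grid point, it equals $T(s)(2-T(s))/4=s-s^2$. □

By convexity, $f$ is the maximum on $[0,1]$ of the $2^q$ affine functions

$$(2i+1)2^{-q}s-i(i+1)4^{-q},\qquad i=0,\dots,2^q-1 .$$

Let $e^1,\dots,e^4$ be the unit vectors of $\Re^4$. Let $E_0$ consist of the $2^{q+1}$ points

$$(2i+1)2^{-q}e^1-i(i+1)4^{-q}e+e^3-e^4,$$

$$(2i+1)2^{-q}e^2-i(i+1)4^{-q}e-e^3+e^4,$$

where $i=0,\dots,2^q-1$. For $p=4$ and $\lambda\in\Lambda$,

$$H_0(\lambda):=\max_{y\in E_0}\langle\lambda,y\rangle=\max\{f(\lambda_1)+\lambda_3-\lambda_4,\ \ f(\lambda_2)-\lambda_3+\lambda_4\}.\tag{3}$$

The two families in $E_0$ meet in quadratically many places, as in the classical examples of three-dimensional Voronoi diagrams of quadratic size (Ref. 17). We assign these places to the inputs of a circuit.

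**Proposition 4.2.** Let $\Gamma$ be a Boolean circuit with $\nu$ inputs, and let $q=\lceil\nu/2\rceil+2$. In polynomial time, one can construct an instance of problem (MOLP) with $p=4$ and $X$ nonempty and compact such that $\Gamma$ is satisfiable if and only if $E\not\subseteq E_0$.

**Proof.** *Encoding of the inputs.* Let $s=i2^{-q}$ and $w=w(s)$. Then, $w_k$ is $2^{k-q}$ times an integer of the same parity as $i$. Hence, $w_q=0$ when $i$ is even, and $w_q=1$ when $i$ is odd.

When $i$ is odd, $w_{q-1}=1/2$, and none of $w_0,\dots,w_{q-2}$ equals $1/2$. In this case, for $k=1,\dots,q-1$, let $\beta_k=0$ if $w_{k-1}<1/2$, and let $\beta_k=1$ otherwise. Every word $(\beta_1,\dots,\beta_{q-1})$ occurs for some odd $i$. To see this, start from $w_{q-1}=1/2$ and repeatedly choose $w_{k-1}=w_k/2$ or $w_{k-1}=1-w_k/2$.

Define nonnegative convex functions on $W$ by

$$\theta^0_k(w)=\max\{0,\ 1-2^q(2w_{k-1}-w_k)\},$$

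$$\theta^1_k(w)=\max\{0,\ 1-2^q(2-2w_{k-1}-w_k)\}.$$

At $w(s)$, for a grid point $s$, the expressions in parentheses are nonnegative multiples of $2^{-q}$. Both functions therefore take values in $\{0,1\}$ there. When $i$ is odd and $k\le q-1$, we have $\theta_k^1=\beta_k$ and $\theta_k^0=1-\beta_k$.

*A convex extension of the circuit.* Take two copies $w,w'$ of these variables. Assign the inputs of $\Gamma$ to the $2(q-2)\ge\nu$ bits $\beta_k,\beta'_k$, $k=2,\dots,q-1$. By De Morgan's laws, $\Gamma$ can be rewritten in linear size with only AND and OR gates, acting on the inputs and their negations. Feed these gates with the corresponding functions $\theta_k^1$ and $\theta_k^0$. Use further AND gates to combine the output with

$$\theta_1^0(w),\qquad\theta_1^0(w'),\qquad w_q,\qquad w'_q .$$

Evaluate an OR gate as $\max\{\sigma,\tau\}$ and an AND gate as $\max\{0,\sigma+\tau-1\}$. Both operations are convex and nondecreasing, and they are correct on Boolean arguments. The final output $P(w,w')$ is thus a nonnegative convex function on $W\times W$. Its epigraph is described by a linear system with one variable for each gate and each function $\theta$.

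For grid points $s,t$, the value $P(w(s),w(t))$ is 0 or 1. It is 1 exactly when $s$ and $t$ are odd multiples of $2^{-q}$, both are less than $1/2$, and their bits satisfy $\Gamma$.

Define

$$g(s,t)=\min\{Q(w)+Q(w')+P(w,w')\mid w,w'\in W,\ w_0=s,\ w_0'=t\},$$

$$H(\lambda)=\max\{H_0(\lambda),\ g(\lambda_1,\lambda_2)/2\},\qquad\lambda\in\Lambda .$$

*The unsatisfiable case.* Here, $P(w(s),w(t))=0$ at all pairs of grid points. On each square of the grid, this is a nonnegative convex function of $(s,t)$ that vanishes at the four corners. Hence, it vanishes everywhere, and Proposition 4.1 gives $g(s,t)=f(s)+f(t)$. Then, $g(\lambda_1,\lambda_2)/2$ is the average of the two terms in (3), so $H=H_0$.

*The satisfiable case.* Choose grid points $s,t<1/2$ with $P(w(s),w(t))=1$. The minimum defining $g(s,t)$ is attained, and the minimizers in Proposition 4.1 are unique. Therefore,

$$g(s,t)>f(s)+f(t).$$

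Let $\rho=(f(t)-f(s))/2$. The slopes of $f$ on $[0,1/2]$ lie between 0 and 1, so $|\rho|\le|s-t|\le1-s-t$. Thus,

$$\lambda=\big(s,\ t,\ (1-s-t+\rho)/2,\ (1-s-t-\rho)/2\big)\in\Lambda .$$

At this point, both terms in (3) equal $(f(s)+f(t))/2$. Hence, $H(\lambda)>H_0(\lambda)$.

*The instance.* By construction, $H(\lambda)$ is the value of a linear program of polynomial size in which $\lambda$ occurs only on the right-hand side. Multiplying the constant terms by $\langle e,\lambda\rangle=1$, we may write it as

$$H(\lambda)=\min\{\langle c,\zeta\rangle\mid M\zeta\ge B\lambda\}.$$

This value is finite for every $\lambda\in\Lambda$. By duality,

$$H(\lambda)=\max\{\langle\lambda,B^Tx\rangle\mid M^Tx=c,\ x\ge0\},$$

and the maximum is attained at an extreme point of the feasible region. Cramer's rule gives a number $U$, with polynomially many bits, that bounds $\sum_jx_j$ at all of these extreme points. Add the constraint $\sum_jx_j\le U$ with a slack variable, and let the objectives be $B^Tx$. The resulting instance has a nonempty, compact decision set, and $h=H$ on $\Lambda$.

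If $H=H_0$, then each $y\in E$ agrees, as a linear function, with some member of $E_0$ on a full-dimensional subset of $\Lambda$. Hence, $y\in E_0$. If $H(\lambda)>H_0(\lambda)$ for some $\lambda$, then a point of $E$ whose cell contains $\lambda$ does not belong to $E_0$. □

The exponential time hypothesis (Ref. 18) states that, for some $\delta>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $\nu$ variables in time $O(2^{\delta\nu})$. The proof below applies a reduction to its own output. This amplification idea is due to Paturi and Pudlák (Ref. 19).

**Theorem 4.1.** Assume the exponential time hypothesis. Then, for each fixed $p\ge4$, there is no complete pivot rule for the rational instances of problem (MOLP) with nonempty, compact decision sets. In particular, no deterministic polynomial-time memoryless procedure generates $E$ for all of these instances.

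**Proof.** Adding zero objectives only appends zeros to the points of $E$, so it suffices to treat $p=4$. Suppose that a complete pivot rule exists.

Given a circuit $\Gamma$ with $\nu$ inputs, form the instance of Proposition 4.2, and let $L$ be its encoding length. Consider the following test. Its input consists of $q+1$ bits that name a point $y\in E_0$, together with a word $z$ as in Definition 4.1. The test accepts if

$$y^0\notin E_0,\qquad\text{or}\qquad y\in E\ \text{ and }\ N(y,z)\notin E_0 .$$

Membership in $E$ and in $E_0$ is decidable in polynomial time. We can therefore construct in polynomial time a circuit $\Gamma'$ that performs the test.

If $\Gamma'$ accepts some input, then $E\not\subseteq E_0$. Conversely, suppose that $E\not\subseteq E_0$. If $y^0\notin E_0$, then $\Gamma'$ accepts every input. If $y^0\in E_0$, completeness gives a sequence of steps from $y^0$ to a point outside $E_0$. The first step that leaves $E_0$ supplies an accepted input. By Proposition 4.2, $\Gamma'$ is therefore satisfiable if and only if $\Gamma$ is. The number of inputs of $\Gamma'$ is

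$$\lceil\nu/2\rceil+3+\lceil\log_2L\rceil^a .\tag{4}$$

Now, fix an integer $j$. Start with a 3-CNF formula in $\nu$ variables, which we may assume to have $O(\nu^3)$ clauses, and apply the transformation $j$ times. Since $j$ is fixed, all of the circuits and instances have size polynomial in $\nu$. By (4), the last circuit has at most $\nu/2^j+o(\nu)$ inputs. Trying all of its inputs decides the original formula in time $2^{\nu/2^j+o(\nu)}$. Since $j$ is arbitrary, this contradicts the hypothesis. □

**Remark 4.1.** The duality step in Proposition 4.2 also gives a three-objective instance, of size polynomial in $q$, with $h(\lambda)=\max\{f(\lambda_1),\lambda_2\}$. The cell on which $h(\lambda)=\lambda_2$ has at least $2^{q-1}$ neighbors. Thus, even for $p=3$, listing all adjacent points is not a polynomial-time operation.

**Remark 4.2.** Some hypothesis is needed in Theorem 4.1. For fixed $p$, the points of $E$ have short encodings and are recognizable in polynomial time. If $\mathrm P=\mathrm{NP}$, the next point in the order of these encodings can be found in polynomial time.

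## 5. Advantages and Limitations

The following points indicate the scope of the results.

(a) For three objectives, the version in Theorem 3.1(b) solves $O(|E|)$ linear programs in total. It calls no vertex enumeration routine and stores no approximating polyhedron.

(b) A run can be stopped and resumed from its last output, together with one bit in the version of Theorem 3.1(b). Disjoint subtrees can be traversed on different processors without any test for duplicates.

(c) Degeneracy needs no separate treatment. Any number of cells may meet at a vertex, and any number of decisions may have the same outcome.

(d) The algorithm assumes exact rational arithmetic. Its output order is determined by the tree and does not reflect the preferences of a decision maker. We have not optimized the constants or tested the algorithm numerically.

(e) Theorem 4.1 is conditional, and it concerns pivot rules. It does not exclude methods that store more information, such as those of Refs. 2–7.

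## 6. Conclusions

For rational multiple-objective linear programs with compact decision sets, we have determined when the efficient extreme points of the outcome set can be generated without bookkeeping. With at most three objectives, each point determines its successor in polynomial time, and one further bit reduces the work to a constant number of linear programs per point. With four or more objectives, the exponential time hypothesis excludes every complete pivot rule. The positive result rests on assigning each edge of the weight set decomposition to a cell that receives at most four of them. The negative result uses the fact that, with a fourth objective, the decomposition can have quadratically more vertices than cells.
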